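# A SHORT PROOF OF CONVERGENCE FOR KERNEL COMBINATION LEARNED FROM NOISY PAIRWISE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the theorem of Yang, Jin and Jain that kernel combination weights learned from noisy pairwise constraints approach the weights learned from correct ones. The difficult step is to control a constrained least squares estimate of the sufficient statistic. We give a short, complete proof that never solves the least squares problem and inverts no matrix. The unobserved clean statistic defines a feasible point of that problem, so the estimation error is bounded by the residual at this point, and Hoeffding's inequality applies to the residual directly. The proof uses the same estimator and assumptions, and it gives a bound at least four times smaller than the original.

***Index Terms*—** kernel learning, pairwise constraints, label noise, constrained least squares

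## 1. INTRODUCTION

Pairwise constraints extracted from citations or hyperlinks are cheap, but many of them are wrong. Yang, Jin and Jain [8] learn a combination of kernels from such constraints with a regularized logistic model. The true labels enter its likelihood only through one vector, the sufficient statistic, which they estimate from the noisy labels by constrained least squares. Their main result [8, Theorem 2] bounds the distance between the resulting weights and those learned from the true labels. Their argument quotes a stability lemma from [7] and then compares both the clean statistic and its estimate with a population mean. The bound for the estimate, which carries the difficulty, is stated without proof, and we know of no published proof of it.

The usual way to obtain such a bound is to invert the noise. Quadrianto et al. [7] recover class means by inverting a matrix of label proportions. Lu et al. [4] solve a linear system to get an unbiased estimate of the risk. Patrini et al. [6], building on [5], apply an unbiased correction to the sufficient statistic. This approach has two drawbacks here: (i) the existing bounds concern other estimators, without the constraint of [8]; (ii) carrying it over means solving the constrained problem and then bounding the coefficients of the solution.

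In this paper, we avoid the solution altogether. We normalize the clean class sums so that they satisfy the constraint exactly and also reproduce the clean statistic exactly. The theorem then follows from the Pythagorean theorem and Hoeffding's inequality. Comparing a least squares solution with a feasible point is a classical device. The closest use we know of is by Dussap et al. [1], who view a constrained estimate of class proportions as a projection and also compare it with the unobserved empirical proportions. Our contribution is the choice of feasible point for the estimator of [8].

## 2. A PROJECTION APPROACH

This section recalls the setting of [8] and gives the whole proof.

Let $(\mathbf x_i^1,\mathbf x_i^2,y_i,\widehat y_i)$, $i=1,\dots,n$, be independent copies of $(\mathrm X^1,\mathrm X^2,\mathrm Y,\widehat{\mathrm Y})$, which is the sampling model implicit in [8]. Here $\mathrm Y\in\{1,-1\}$ is the true label of the pair and $\widehat{\mathrm Y}\in\{1,-1\}$ is its noisy label. Let $\mathbf k\in[-R,R]^m$ be the vector of the $m$ base kernels evaluated at $(\mathrm X^1,\mathrm X^2)$, and let $\mathbf k_i$ be its value on the $i$th pair. Table 1 lists the remaining notation. Subscripts $\pm$ stand for the labels $\pm1$.

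**Table 1.** Notation

| Symbol | Definition |
|---|---|
| $\mathbf p=(p_+,p_-)^\top$ | $p_z=\Pr(\mathrm Y=z)$ |
| $\mathbf B\in\mathbb R^{2\times2}$ | $B_{zy}=\Pr(\mathrm Y=z\mid\widehat{\mathrm Y}=y)$, with diagonal entries $d_+,d_-$ |
| $e$ | $d_++d_--1$ |
| $n_y$ | number of pairs with $\widehat y_i=y$ |
| $a$ | $\frac1n\sum_i\mathbf k_i$ |
| $a^o$ | the clean statistic $\frac1n\sum_i y_i\mathbf k_i$ |
| $\widehat{\mathbf A}\in\mathbb R^{m\times2}$ | column $y$ is $\frac1{n_y}\sum_{i:\widehat y_i=y}\mathbf k_i$ |

As in [8], we assume that $(\mathrm X^1,\mathrm X^2)$ and $\widehat{\mathrm Y}$ are independent given $\mathrm Y$, and that $e\ne0$. The second assumption forces $p_+,p_->0$, since a constant $\mathrm Y$ gives $e=0$.

The method of [8] estimates $a^o$ by $b^o=p_+b_+-p_-b_-$, where $\mathbf M=(b_+,b_-)$ solves

$$\min_{\mathbf V\in\mathbb R^{m\times2}}\ \|\mathbf V\mathbf B-\widehat{\mathbf A}\|_F^2\qquad\text{s.t.}\quad\mathbf V\mathbf p=a. \tag{1}$$

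For $\lambda>0$, the clean weights $\mathbf w_a^*$ and the learned weights $\mathbf w_b^*$ solve

$$\max_{\mathbf w\in\mathbb R_+^m}\ \frac12\mathbf w^\top v-\frac\lambda2\|\mathbf w\|_2^2-G(\mathbf w) \tag{2}$$

with $v=a^o$ and $v=b^o$, respectively. The function $G(\mathbf w)=\frac1n\sum_i\ln\big(2\cosh(\mathbf w^\top\mathbf k_i/2)\big)$ is convex and differentiable.

We begin with the standard stability bound, which [8] quotes from [7] with the factor $1/\lambda$.

**Lemma 1.** $\displaystyle\|\mathbf w_a^*-\mathbf w_b^*\|_2\le\frac1{2\lambda}\|a^o-b^o\|_2.$

*Proof.* Let $\mathbf u=\mathbf w_a^*-\mathbf w_b^*$. First-order optimality on the convex set $\mathbb R^m_+$ gives

$$\mathbf u^\top\big(\tfrac12a^o-\lambda\mathbf w_a^*-\nabla G(\mathbf w_a^*)\big)\ \ge\ 0\ \ge\ \mathbf u^\top\big(\tfrac12b^o-\lambda\mathbf w_b^*-\nabla G(\mathbf w_b^*)\big).$$

Since $\nabla G$ is monotone, subtracting gives $\lambda\|\mathbf u\|_2^2\le\frac12\mathbf u^\top(a^o-b^o)$. Now apply the Cauchy–Schwarz inequality. ∎

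The main step is to test (1) at a point built from the true labels. We divide each clean class sum by the *expected* size of the class:

$$\mathbf T=(t_+,t_-),\qquad t_z=\frac1{np_z}\sum_{i:\,y_i=z}\mathbf k_i=\frac{a+z\,a^o}{2p_z}. \tag{3}$$

Then $\mathbf T\mathbf p=a$, so $\mathbf T$ is feasible for every sample.

**Lemma 2.** $\displaystyle\|a^o-b^o\|_2\le\frac{2\sqrt2\,p_+p_-}{|e|}\,\|\mathbf T\mathbf B-\widehat{\mathbf A}\|_F.$

*Proof.* The constraint in (1) and the definition of $b^o$ give $b_z=(a+z\,b^o)/(2p_z)$. The vector $\mathbf s=(1,-1)^\top$ satisfies $\mathbf B\mathbf s=e\,\mathbf s$, so by (3),

$$(\mathbf T\mathbf B-\mathbf M\mathbf B)\,\mathbf s=e\,(\mathbf T-\mathbf M)\,\mathbf s=\frac{e}{2p_+p_-}\,(a^o-b^o).$$

By (1), $\mathbf M\mathbf B$ is the orthogonal projection of $\widehat{\mathbf A}$ onto the affine space $\{\mathbf V\mathbf B:\mathbf V\mathbf p=a\}$, which contains $\mathbf T\mathbf B$. The Pythagorean theorem gives $\|\mathbf T\mathbf B-\mathbf M\mathbf B\|_F\le\|\mathbf T\mathbf B-\widehat{\mathbf A}\|_F$. Since $\|\mathbf s\|_2=\sqrt2$, the lemma follows. ∎

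The residual $\mathbf T\mathbf B-\widehat{\mathbf A}$ is small because column $y$ of each matrix is an average with mean $\mu_y=\mathrm E[\mathbf k\mid\widehat{\mathrm Y}=y]$.

(i) Column $y$ of $\mathbf T\mathbf B$ is the average of the $n$ independent vectors $(B_{y_iy}/p_{y_i})\,\mathbf k_i$. Their entries are at most $R/(p_+p_-)$ in absolute value. Their mean is $\sum_zB_{zy}\mathrm E[\mathbf k\mid\mathrm Y=z]$, which equals $\mu_y$ by conditional independence.

(ii) Given all the noisy labels, and provided $n_y>0$, column $y$ of $\widehat{\mathbf A}$ is the average of $n_y$ independent vectors in $[-R,R]^m$ with mean $\mu_y$.

Hoeffding's inequality [2, Theorem 2] states that an average of $N$ independent variables in $[-r,r]$ differs from its mean by more than $r\sqrt{2\ln(2/\eta)/N}$ with probability at most $\eta$. Apply it with $\eta=\delta/(4m)$ to each of the $4m$ entries, conditionally on the noisy labels in case (ii), and take a union bound. With probability at least $1-\delta$, whenever $\min(n_+,n_-)\ge\rho n>0$,

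$$\|\mathbf T\mathbf B-\widehat{\mathbf A}\|_F\le\sqrt{2m}\left(\frac1{p_+p_-}+\frac1{\sqrt\rho}\right)\sqrt{\frac{2R^2}{n}\ln\frac{8m}\delta}. \tag{4}$$

The two lemmas turn this into the main result.

**Theorem 3.** *Let $0<\delta<1$. With probability at least $1-\delta$, for every $\rho>0$ such that $\min(n_+,n_-)\ge\rho n$,*

$$\|\mathbf w_a^*-\mathbf w_b^*\|_2\le\frac{2}{\lambda|e|\sqrt\rho}\sqrt{\frac{2mR^2}{n}\ln\frac{8m}\delta}. \tag{5}$$

*In particular, the bound of [8, Theorem 2] holds:*

$$\|\mathbf w_a^*-\mathbf w_b^*\|_2\le\frac1\lambda\sqrt{\frac{2mR^2}n}\left(\sqrt{C\ln\frac{12m}\delta}+\sqrt{\ln\frac{4m}\delta}\right), \tag{6}$$

*where $C=\dfrac{4f^4}{\|\mathbf p\|_2^2e^4}+\dfrac{32(e^6f+f^7)}{\rho^2e^8}$ and $f=1+|d_+-d_-|$.*

*Proof.* Lemma 1, Lemma 2 and (4) give (5) with an extra factor $\sqrt\rho+p_+p_-$ on the right. This factor is less than $1$, because $\rho\le\frac12$ and $p_+p_-\le\frac14$. Since $f\ge1$, we have $C\ge32/(\rho^2e^2)\ge64/(\rho e^2)$. Hence $2/(|e|\sqrt\rho)\le\sqrt C/4$, and (5) implies (6). ∎

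## 3. COMPARISONS

In this section, we compare the proof, the bound and the hypotheses with those of [8]. Nothing here is needed for Theorem 3.

**The proof.** Both arguments use a stability lemma and concentration of averages. The treatment in [8] also has a closed form for $\mathbf M$ in terms of $(\mathbf B\mathbf B^\top)^{-1}$, and two separate bounds, on $a^o-\mathrm E[\mathrm Y\mathbf k]$ and on $b^o-\mathrm E[\mathrm Y\mathbf k]$. Lemma 2 compares $a^o$ with $b^o$ directly, so none of these is needed. Its only computation with $\mathbf B$ is $\mathbf B\mathbf s=e\,\mathbf s$. The probabilistic step does not involve the estimator at all. It compares a plain average with one reweighted by $B_{zy}/p_z$, the familiar importance weights of label shift [3].

We have taken (1) as the definition of the estimator, as [8] does. Its stationarity condition is $(\mathbf M\mathbf B-\widehat{\mathbf A})\mathbf B^\top=\xi\mathbf p^\top$ for some $\xi\in\mathbb R^m$. The product $\widehat{\mathbf A}\mathbf B$ in the closed form [8, Eq. (6)] should therefore read $\widehat{\mathbf A}\mathbf B^\top$.

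**The bound.** The coefficient $\sqrt C$ in (6) is of order $\rho^{-1}e^{-4}$, while the coefficient $2/(|e|\sqrt\rho)$ in (5) is of order $\rho^{-1/2}|e|^{-1}$. For example, take $p_\pm=0.5$, $\rho=0.4$ and $d_\pm=0.8$, which matches the noise level of the convergence experiment in [8]. The two coefficients are then about $112$ and $5.3$.

**The hypothesis on $\rho$.** The condition $\min(n_+,n_-)\ge\rho n$ assumed in [8] is a random event. Theorem 3 bounds the probability that it holds while the inequality fails. The same proof covers two other readings.

First, the counts may be fixed in advance at $n_y=n\Pr(\widehat{\mathrm Y}=y)$, with the pairs and their true labels drawn independently given the noisy labels. The vectors in (i) remain independent and their average still has mean $\mu_y$, so (4) is unchanged.

Second, for fixed $\rho$, (6) holds with probability at least $1-\delta$ *conditionally* on the event, as long as the event has probability at least $12^{-15}$. To see this, apply (5) with $12^{-15}\delta$ in place of $\delta$. The logarithm becomes at most $16\ln(12m/\delta)$, and the spare factor of $4$ absorbs the increase.

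Some restriction of this kind is necessary in the conditional reading. Take $m=1$, $\mathbf k\equiv1$, $\widehat{\mathrm Y}=\mathrm Y$ and $p_+=3/4$, and for even $n$ condition on the exponentially rare event $n_+=n_-$. Then $a^o=0$ and $b^o=1/2$. So $\mathbf w_a^*=0$, while $\mathbf w_b^*$ is a positive number that does not depend on $n$.

## 4. CONCLUSIONS

We have given a short proof of the convergence theorem of Yang, Jin and Jain, with a smaller constant. The clean class sums, divided by the expected class sizes, are feasible for the least squares problem that defines the estimator. This reduces the analysis to one projection inequality and Hoeffding's inequality. Like the original theorem, the result treats $p_\pm$ and $d_\pm$ as known. A natural next step is to account for the error of estimating them from a small labeled sample.
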